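# Sharp Stability and Super-resolution of Multi-snapshot ESPRIT and MUSIC in One and Several Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the recovery of $S$ point sources from multiple snapshots of noisy Fourier data on a uniform array of $M$ sensors. The best known non-asymptotic bounds on the squared error of ESPRIT have order $\varepsilon^2$, where $\varepsilon$ measures the error of the empirical signal space. For $M>S^2$ we prove a bound of order $S^4\varepsilon^2/M^2+S^2\varepsilon^4$, for every support and every noise level, and show that neither term can be removed. We then bound the support error of MUSIC in any dimension. For uncorrelated sources the leading term is the Cramér–Rao bound with constant one, whereas ESPRIT always misses that bound by a factor of order at least $M/S^2$ on linear arrays. For generic clumps in any dimension we determine the optimal powers of the super-resolution factor, both in the error and in the noise threshold, with lower bounds valid for all estimators. MUSIC attains both powers. ESPRIT loses a full power already for four sources in the plane.

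## I. Introduction

### A. Problem formulation and motivation

Let $\Omega=\{\omega_j\}_{j=1}^S$ be a subset of the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. An array of $M=N^d$ sensors has the steering vector $\phi(\omega)=(e^{-2\pi i\xi\cdot\omega})_{\xi\in\{0,\dots,N-1\}^d}$. It records $L$ snapshots

$$\boldsymbol y_t=\Phi\boldsymbol x_t+\boldsymbol e_t,\qquad \Phi=[\phi(\omega_1)\ \cdots\ \phi(\omega_S)],\tag{1}$$

with unknown amplitudes $\boldsymbol x_t\in\mathbb C^S$ and noise of variance $\nu^2$. The task is to estimate $\Omega$. We write $\Delta$ for the minimum separation of $\Omega$ and $\mathrm{SRF}=1/(N\Delta)$ for the super-resolution factor. Errors are measured by the matching distance $\mathrm{md}(\hat\Omega,\Omega)=\min_\psi\max_j|\hat\omega_{\psi(j)}-\omega_j|$, where $\psi$ runs over permutations.

With $X=L^{-1}\sum_t\boldsymbol x_t\boldsymbol x_t^*$ and $\sigma=\sigma_S(\Phi)$, define

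$$s=\sigma\sqrt{\lambda_S(X)},\qquad \delta=\frac{\nu\max(1,\nu/s)}{\sqrt{L\lambda_S(X)}},\qquad \varepsilon=\frac{\sqrt M\,\delta}{\sigma}.\tag{2}$$

For $d=1$ and $\nu\le s$, Li, Zhu, Gao and Liao [1] showed that the signal space and the noise-space correlation function of MUSIC are estimated with error $O(\varepsilon)$. Their main theorem on ESPRIT states that

$$\mathbb E\,\mathrm{md}(\hat\Omega,\Omega)^2\lesssim_S\varepsilon^2\qquad\text{if}\quad\varepsilon\lesssim_S\sigma^2\Delta/M .$$

Its proof carries a factor $16^{S+2}$. For clumps of $\lambda$ sources this bound is $\delta^2\,\mathrm{SRF}^{2\lambda-2}$. The Cramér–Rao bound (CRB) in [1] has the same power of SRF but is smaller by a factor $M^3$.

We ask: *what are the true errors of the two algorithms, and which of them, if either, is optimal?*

### B. Main results

We analyze the standard algorithms without modification. Our upper bounds do not require $\nu\le s$.

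(a) For $d=1$ and $M>S^2$, ESPRIT satisfies
$$\mathbb E\,\mathrm{md}(\hat\Omega,\Omega)^2\lesssim \frac{S^4\varepsilon^2}{M^2}+S^2\varepsilon^4$$
with no condition on the support or the noise level (Theorem IV.1). Both terms occur. At every source of every support, the small-noise variance of ESPRIT is at least $cM/S^2$ times the CRB (Theorem VI.2).

(b) In every dimension we bound the support error of MUSIC at each source, with constants independent of $S$ and $M$ (Theorem IV.3). When $X$ is diagonal, the leading term equals the CRB.

(c) For generic clumps of $\lambda$ sources, let $m$ and $k$ be the least integers with $\binom{m+d}{d}\ge\lambda$ and $\binom{k+d}{d}\ge\lambda+d$. At small noise, MUSIC has error of order
$$\frac{\delta\,\mathrm{SRF}^{k-1}}{N\sqrt M},$$
and no estimator has a better rate (Theorems V.5 and VI.1). For ESPRIT the power of SRF is at least $m$. The two powers agree when $d=1$, but ESPRIT loses one power whenever $k=m$.

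(d) The noise level at which generic clumps cease to be resolvable scales as $\mathrm{SRF}^{-p}$. Here $p=m+1$ if the polynomials of degree at most $m$ that vanish on a clump have a further common real zero, and $p=m$ otherwise. The CRB predicts the exponent $k$, and this prediction can be wrong: eight points in the plane have $k=3$ and $p=4$.

### C. Comparison and connection to other works

After [1], non-asymptotic bounds for multi-snapshot ESPRIT were obtained by Yang [3] and by Huang and Liu [2]. The strongest we know is [2, Theorem 3.3]. For Gaussian noise with $\nu\le s$, it gives $\mathrm{md}\lesssim S^{3/2}\varepsilon$ with high probability once $\sqrt S\varepsilon$ is small, with $\sigma$ computed from $M-1$ sensors. This relaxes the noise condition of [1] and leaves the order $\varepsilon$ unchanged. We reduce the order to $\varepsilon/M+\varepsilon^2$.

The idea of writing the empirical signal space as the range of $\Phi+Z$, and identity (11) below, are from [2]. Our gain comes from choosing $Z$ orthogonal to $\Phi$. The linear part of the error then involves only the first and last rows of $Z$.

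Asymptotic variance formulas for a fixed support are classical, for MUSIC [4] and for ESPRIT [5]. It is also known that ESPRIT is less efficient than MUSIC on large arrays [5], [6]. These formulas do not say when they become accurate as sources collide. An approximate resolution threshold for two sources is derived in [7]. For a single snapshot and separated sources, rates that are optimal in the aperture appear in [12]–[14]. Like [13], [14], we use local convexity of the MUSIC objective. We do so in curved coordinates, which is what yields the optimal threshold for clumps.

Small-separation expansions of the CRB go back to Lee [8] for $d=1$ and to Jachner [9] for $d>1$, and we do not claim the CRB exponent of a single clump as new. The scaling $\sigma\asymp\sqrt M\,\mathrm{SRF}^{-m}$ for multivariate clumps is due to Diab and Batenkov [10]. We rederive it, using a change of basis familiar from flat limits of kernel matrices [11]. To our knowledge, the finite-sample guarantee for MUSIC on clumps, the exponent $p$, and the loss of a power of SRF by multi-snapshot ESPRIT are new.

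### D. Organization

Section II lists the assumptions, and Section III expands the empirical signal space. Section IV treats general supports and Section V treats clumps. Lower bounds are in Section VI, and Section VII discusses what remains open. The proofs are collected in Section VIII.

### E. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $|\cdot|$ denotes Euclidean length in $\mathbb R^d$ or distance in $\mathbb T^d$. For a multi-index $n$, $|n|$ is its total degree. Singular values $\sigma_j(\cdot)$ and eigenvalues $\lambda_j(\cdot)$ are in decreasing order. We write $A^\dagger$ for the pseudoinverse and $e_j$ for coordinate vectors. For a random quantity $Y$, $\|Y\|_{L^2}=(\mathbb E|Y|^2)^{1/2}$. The $C^2$ norm of a map is the largest supremum norm of its derivatives of orders $0$, $1$ and $2$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line. Their dependence is stated with each result.

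## II. Assumptions and covariance matrices

The following assumption is in force throughout.

**Assumption II.1.**

(a) $\Phi$ has rank $S<M$.

(b) The amplitudes are deterministic and $X$ is positive definite.

(c) The real and imaginary parts of the entries of $\boldsymbol e_1,\dots,\boldsymbol e_L$ are independent. Each such part $Y$ has mean zero and variance $\nu^2/2$, and satisfies $\mathbb Ee^{uY}\le e^{\tau\nu^2u^2/2}$ for all $u\in\mathbb R$.

For $d=1$ this is the model of [1] without the restriction $\nu\le s$. Let $X_L$, $E_L$ and $Y_L$ be the matrices with columns $\boldsymbol x_t/\sqrt L$, $\boldsymbol e_t/\sqrt L$ and $\boldsymbol y_t/\sqrt L$. Then $X=X_LX_L^*$. We put $\hat Y=Y_LY_L^*$ and $K=E_LE_L^*-\nu^2I$.

## III. Signal space and its empirical estimation

The signal space is the range of $\Phi$. The empirical signal space is spanned by the $S$ leading eigenvectors of $\hat Y$, which form the columns of $\hat U$. Let $P$ and $\hat P$ be the orthogonal projections onto these spaces, and let $P^\perp=I-P$ and $\hat P^\perp=I-\hat P$. Define

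$$\tilde Z=P^\perp\big(E_LX_L^\dagger+K(\Phi^\dagger)^*X^{-1}\big).\tag{3}$$

**Theorem III.1.** *Let $\varepsilon\le1$. There is a random variable $\zeta\ge1$, with $\mathbb P(\zeta>C_\tau t)\le4e^{-Mt}$ for all $t\ge1$, such that the following holds. Whenever $\zeta\varepsilon\le1/15$, the empirical signal space is the range of a matrix $\Phi+Z$ with*

$$\Phi^*Z=0,\qquad\|Z\|\le3\zeta\sqrt M\delta,\qquad\|Z-\tilde Z\|\le15\zeta^2\varepsilon\sqrt M\delta.\tag{4}$$

*Moreover, for every fixed $v\in\mathbb C^M$ and every $j$,*

$$\|\operatorname{Re}(v^*\tilde Ze_j)\|_{L^2}\le\Big(1+\frac{C_\tau\nu}{s}\Big)\,\nu\|v\|\sqrt{\frac{(X^{-1})_{jj}}{2L}}\ \lesssim_\tau\ \delta\|v\|.\tag{5}$$

Since $\sqrt M\delta=\varepsilon\sigma$, the angle between the two spaces is $O(\zeta\varepsilon)$, as in [1]. The individual vectors $\phi(\omega_j)$ move only by the relative amount $O(\zeta\delta)$, which does not involve $\sigma$ when $\nu\le s$.

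## IV. Stability of ESPRIT and MUSIC

### A. Review of the algorithms

For $d=1$, let the subscripts $0$ and $1$ indicate deletion of the last and of the first row, respectively. Then $\Phi_1=\Phi_0D$, where $D=\operatorname{diag}(z_j)$ and $z_j=e^{-2\pi i\omega_j}$. ESPRIT computes the eigenvalues $\hat z_j$ of $\hat U_0^\dagger\hat U_1$ and returns $\hat\omega_j=-\arg(\hat z_j)/(2\pi)$.

For $d>1$, the subscripts delete the last and the first layer of sensors in the first direction. The same formulas then give the first coordinates of the sources. Our lower bound for ESPRIT uses only these coordinates, so it does not depend on how the other coordinates are paired with them.

The noise-space correlation function and its empirical version are
$$\mathcal R(\omega)=\|P^\perp\phi(\omega)\|/\sqrt M,\qquad\hat{\mathcal R}(\omega)=\|\hat P^\perp\phi(\omega)\|/\sqrt M.$$
MUSIC returns the $S$ local minimizers of $\hat{\mathcal R}$ with the smallest values.

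### B. Stability of ESPRIT

**Theorem IV.1.** *Let $d=1$ and let $\hat\Omega$ be the output of ESPRIT.*

*(a) If $M>S^2$, then*
$$\mathbb E\,\mathrm{md}(\hat\Omega,\Omega)^2\le C_\tau\Big(\frac{S^4\varepsilon^2}{M^2}+S^2\varepsilon^4\Big).$$

*(b) If $S<M\le S^2$, then $\mathbb E\,\mathrm{md}(\hat\Omega,\Omega)^2\le C_\tau S^7\varepsilon^2$.*

When $\mathrm{SRF}\ge1$, the noise condition of [1] forces $\varepsilon\lesssim_S1/M$. In that whole range, part (a) improves the bound of [1] by a factor $M^2$. Neither part contains a factor exponential in $S$.

### C. Stability of MUSIC

Let $\Psi_j\in\mathbb C^{M\times d}$ be the Jacobian of $\phi$ at $\omega_j$, and define

$$H_j=\operatorname{Re}(\Psi_j^*P^\perp\Psi_j),\qquad\mu_j=\sqrt{\frac{\lambda_d(H_j)}{M}},\qquad\mathcal V_j=\frac{\nu^2(X^{-1})_{jj}}{2L}\operatorname{tr}H_j^{-1}.\tag{6}$$

Thus $\mu_j$ is the smallest slope of $\mathcal R$ at $\omega_j$. We split the steering vector by means of
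$$\boldsymbol a(\omega)=\Phi^\dagger\phi(\omega),\qquad\boldsymbol h(\omega)=P^\perp\phi(\omega)/\sqrt M,$$
so that $\phi=\Phi\boldsymbol a+\sqrt M\boldsymbol h$ and $\mathcal R=\|\boldsymbol h\|$. Let $B$ be the closed unit ball of $\mathbb R^d$.

**Definition IV.2.** The set $\Omega$ has *margin* $\gamma>0$ with constant $\kappa\ge1$ if there are smooth embeddings $\chi_j:B\to\mathbb T^d$, with disjoint images and $\chi_j(0)=\omega_j$, such that:

(i) $\|\boldsymbol h\circ\chi_j\|_{C^2}\le\kappa\gamma$, $\ \|\boldsymbol a\circ\chi_j\|_{C^2}\le\kappa$, and $\sup_B\|\nabla^2\chi_j\|\le\kappa\|\nabla\chi_j(0)\|$;

(ii) $\mathcal R(\chi_j(y))\ge\gamma|y|$ for $y\in B$;

(iii) $\mathcal R(\omega)\ge\gamma(1+\|\boldsymbol a(\omega)\|)$ outside $\bigcup_j\chi_j(B)$.

Every support with $S<N$ has a positive margin with $\kappa=5$. Indeed, a product of $S$ factors $e^{-2\pi i(\omega-\omega_j)\cdot e_{i(j)}}-1$, one for each source, has the form $v^*\phi(\omega)$ with $\Phi^*v=0$. Suitable choices of the coordinates $i(j)$ show that $\mathcal R>0$ off $\Omega$ and that each $H_j$ is invertible. One then takes $\chi_j(y)=\omega_j+4\gamma(H_j/M)^{-1/2}y$ with $\gamma$ small.

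**Theorem IV.3.** *Suppose $\Omega$ has margin $\gamma$ with constant $\kappa$, and put $\varrho=\varepsilon+\delta/\gamma$. There are $c,C$ depending only on $\kappa,\tau,d$ such that, if $\varrho\le c$, there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-4e^{-cM/\varrho}$ on which MUSIC returns exactly one point $\hat\omega_j$ in each $\chi_j(B)$. For every $j$,*

$$\big\||\hat\omega_j-\omega_j|\,1_{\mathcal E}\big\|_{L^2}\le\Big(1+\frac{C\nu}{s}\Big)\sqrt{\mathcal V_j}+\frac{C\varrho\,\delta}{\mu_j}\ \lesssim\ \frac{\delta}{\mu_j}\Big(\frac1{\sqrt M}+\varrho\Big).\tag{7}$$

## V. Super-resolution of multi-snapshot ESPRIT and MUSIC

### A. Geometry of clumps

A *shape* is a set $\Lambda\subset\mathbb R^d$ of $\lambda\ge1$ points. Let $\mathcal P_t$ be the space of real polynomials of degree at most $t$, and let $I_t$ be the subspace of those that vanish on $\Lambda$. Put

$$m=\min\Big\{t:\tbinom{t+d}{d}\ge\lambda\Big\},\qquad q=\tbinom{m+d}{d}-\lambda,\qquad k=\begin{cases}m,&q\ge d,\\ m+1,&q<d.\end{cases}\tag{8}$$

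This agrees with the definition of $k$ in Section I.

**Definition V.1.** The shape $\Lambda$ is *generic* if:

(G1) $I_{m-1}=\{0\}$ and $\dim I_m=q$;

(G2) at each point of $\Lambda$, the gradients of the elements of $I_m$ span a space of dimension $\min(q,d)$;

(G3) when $q\ge d$, the degree-$m$ parts of the elements of $I_m$ have no common zero in $\mathbb R^d\setminus\{0\}$.

A *ghost* of $\Lambda$ is a common real zero of $I_m$ outside $\Lambda$. We set $p=m+1$ if $\Lambda$ has a ghost, and $p=m$ otherwise.

In one dimension every shape is generic, with $m=\lambda-1$ and $k=p=\lambda$.

**Lemma V.2.** *A generic shape with $q<d$ has a ghost, so $p\ge k$ for all generic shapes. Almost every shape is generic, has no ghost if $q>d$, and has exactly $m^d-\lambda$ further common complex zeros of $I_m$ if $q=d$. In the last case it has a ghost whenever $m^d-\lambda$ is odd.*

For almost every planar shape the exponents are therefore as follows.

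| $\lambda$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $m$ (lower bound for ESPRIT) | 1 | 1 | 2 | 2 | 2 | 3 | 3 | 3 | 3 |
| $k-1$ (MUSIC, optimal) | 1 | 1 | 1 | 2 | 2 | 2 | 2 | 3 | 3 |
| $p$ (noise threshold) | 2 | 2 | 2 | 3 | 3 | 3 | 4 | 4 | 4 |

For $\lambda=8$ the ghost is the Cayley–Bacharach point, which lies on every cubic through the eight sources.

**Assumption V.3 (generic clumps).** Fix $\beta>0$ and generic shapes $\Lambda_1,\dots,\Lambda_R$, not all singletons. The support is
$$\Omega=\bigcup_{r=1}^R\Big(\theta_r+\frac\alpha N\Lambda_r\Big),\qquad|\theta_r-\theta_{r'}|\ge\frac\beta N\quad(r\ne r'),$$
where $N\ge N_0$ and $0<\alpha\le\alpha_0$. Here $N_0$ is sufficiently large and $\alpha_0$ is sufficiently small, in terms of $\beta$ and the shapes only.

Thus $\mathrm{SRF}\asymp1/\alpha$. We write $m_r,k_r,p_r$ for the exponents of $\Lambda_r$, and $m,k,p$ for their maxima over $r$. Under this assumption, constants depend only on $\beta$, $\tau$ and the shapes. In particular, they are independent of $N$, $\alpha$ and the centers $\theta_r$.

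**Theorem V.4.** *Under Assumption V.3, $\sigma\asymp\sqrt M\alpha^m$, and $\mu_j\asymp N\alpha^{k_r-1}$ for each source $\omega_j$ of clump $r$. Moreover, $\Omega$ has margin $\gamma\asymp\alpha^p$ with $\kappa\lesssim1$.*

### B. Super-resolution of the two algorithms

Substituting Theorem V.4 into Theorems IV.1 and IV.3 gives the following result.

**Theorem V.5.** *Let Assumption V.3 hold.*

*(a) If $d=1$ and the largest clump has $\lambda$ sources, then ESPRIT satisfies*
$$\mathbb E\,\mathrm{md}(\hat\Omega,\Omega)^2\lesssim\frac{\delta^2\,\mathrm{SRF}^{2\lambda-2}}{M^2}+\delta^4\,\mathrm{SRF}^{4\lambda-4}.$$

*(b) Let $d\ge1$ and $\delta\,\mathrm{SRF}^p\le c$. There is an event $\mathcal E$ of probability at least $1-4\exp(-cM/(\delta\,\mathrm{SRF}^p))$ such that, for each source $\omega_j$ of clump $r$, MUSIC satisfies*

$$\big\||\hat\omega_j-\omega_j|\,1_{\mathcal E}\big\|_{L^2}\lesssim\frac{\delta\,\mathrm{SRF}^{k_r-1}}{N}\Big(\frac1{\sqrt M}+\delta\,\mathrm{SRF}^p\Big).\tag{9}$$

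The right side of (9) is $O(\Delta\,\delta\,\mathrm{SRF}^p)$. So MUSIC locates the sources within any prescribed fraction of $\Delta$ once $\delta\,\mathrm{SRF}^p$ is a small enough constant.

## VI. Lower bounds

In this section the noise is Gaussian.

### A. Comparison with the Cramér–Rao bound

With the amplitudes treated as nuisance parameters, the Fisher information for $\Omega$ has diagonal blocks $2LX_{jj}H_j/\nu^2$, and it is block diagonal when $X$ is diagonal [4], [17]. Hence every unbiased estimator obeys

$$\mathbb E|\hat\omega_j-\omega_j|^2\ge\frac{\mathcal V_j}{X_{jj}(X^{-1})_{jj}},\tag{10}$$

and $\mathcal V_j$ is exactly the CRB when $X$ is diagonal. For general $X$ and $d=1$, $\mathcal V_j$ is at least the CRB [4].

We have $\mathcal V_j\ge\nu^2/(2LM\|X\|\mu_j^2)$. The first bound in (7) is therefore $(1+o(1))\sqrt{\mathcal V_j}$ whenever $\kappa$ is bounded and
$$\nu/s\to0,\qquad\varrho\sqrt{M\|X\|/\lambda_S(X)}\to0.$$
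The support, $S$, $M$ and $L$ may all vary in this limit.

### B. Lower bounds for arbitrary estimators

Put $\delta_*=\nu/\sqrt{L\|X\|}$. We have $\delta_*\asymp\delta$ when $\nu\lesssim s$ and $X$ has bounded condition number.

Call a second instance of (1), with support $\Omega'$ and amplitude covariance $X'$, a *neighbor* of the given one if:

- $\Omega'$ is obtained from $\Omega$ by moving one source by $O(\Delta)$, and has minimum separation $\gtrsim\Delta$;
- $\lambda_S(X')\asymp\lambda_S(X)$ and $\|X'\|\asymp\|X\|$.

**Theorem VI.1.** *Let Assumption V.3 hold. In each of the following cases there is a neighbor such that every estimator, on at least one of the two instances, has the stated error with probability at least $1/4$.*

*(a) At every noise level, $\displaystyle\mathrm{md}\gtrsim\min\Big\{\Delta,\ \frac{\delta_*\,\mathrm{SRF}^{k-1}}{N\sqrt M}\Big\}$.*

*(b) If $\delta_*\,\mathrm{SRF}^p\ge C\sqrt M$, then $\mathrm{md}\gtrsim\Delta$.*

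Suppose $\delta_*\asymp\delta$. Then part (a) matches (9) in $\nu$, $L$, $N$ and SRF as soon as $\delta\,\mathrm{SRF}^p\le c/\sqrt M$. Part (b) shows that the exponent $p$ in Theorem V.5 cannot be lowered.

### C. Lower bounds for ESPRIT

**Theorem VI.2.** *Let $\hat\Omega$ be the output of ESPRIT. In (a) and (b), all parameters other than $\nu$ are fixed.*

*(a) Let $d=1$. There is an absolute constant $c>0$ such that, for every support and every $j$,*
$$\liminf_{\nu\to0}\frac{\mathbb E\operatorname{dist}(\omega_j,\hat\Omega)^2}{\mathcal V_j}\ge\frac{cM}{S^2}.$$

*(b) If Assumption V.3 holds and the sources have distinct first coordinates, then*
$$\liminf_{\nu\to0}\frac{\mathbb E\,\mathrm{md}(\hat\Omega,\Omega)^2}{\delta_*^2}\gtrsim\frac{\mathrm{SRF}^{2m}}{N^2M}.$$

*(c) There are instances with $d=1$, $S=2$, $\nu\le s$ and $M\to\infty$ in which $\varepsilon/M=o(\varepsilon^2)$ and $\mathbb E\,\mathrm{md}(\hat\Omega,\Omega)^2\gtrsim\varepsilon^4$.*

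For one-dimensional clumps with well-conditioned $X$, part (a) and Theorem V.4 give a lower bound of order $\varepsilon^2/M^2$. With part (c), this shows that both terms of Theorem IV.1(a) are needed.

## VII. Conclusion and discussion

Of the factor $M^3$ between the upper and lower bounds of [1], a factor $M^2$ came from the analysis. The remaining factor $M$ is a real loss of ESPRIT, which MUSIC avoids. In several dimensions $\sigma_S(\Phi)$ still limits ESPRIT, but it no longer determines the optimal error.

Some questions remain open:

- The sufficient and the necessary noise thresholds for clumps have the same power of SRF, but they differ by a factor $\sqrt M$.
- The upper bounds hold for $\nu\gg s$ and for ill-conditioned $X$, but we have not shown that they are optimal there.
- We have not optimized the powers of $S$ in Theorem IV.1.
- We have not computed the margin of non-generic shapes.

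## VIII. Proofs

### A. Proof of Theorem III.1

Let $\Phi X_L=U\Sigma V^*$ be a thin singular value decomposition, so that $\|\Sigma^{-1}\|\le1/s$. Complete $U$ to a unitary matrix $[U\ W]$, and define
$$\zeta=\max\Big\{1,\ \frac{\|E_LV\|}{\varepsilon s},\ \frac{\|K\|}{\varepsilon s^2}\Big\}.$$

For fixed unit vectors $x,y$, the variable $x^*E_LVy$ has sub-Gaussian norm $O_\tau(\nu/\sqrt L)$. The variable $x^*Kx$ is an average of $L$ independent centered variables of sub-exponential norm $O_\tau(\nu^2)$. Apply the Hoeffding and Bernstein inequalities on $1/4$-nets of the unit spheres [19, Chapters 2 and 4]. For $t\ge1$, with probability at least $1-4e^{-Mt}$, this gives
$$\|E_LV\|\lesssim_\tau\nu\sqrt{Mt/L},\qquad\|K\|\lesssim_\tau\nu^2\big(\sqrt{Mt/L}+Mt/L\big).$$
Since $\varepsilon s=\nu\sqrt{M/L}\max(1,\nu/s)$ and $\varepsilon\le1$, the tail bound for $\zeta$ follows.

Suppose $\rho:=\zeta\varepsilon\le1/15$. In the basis $[U\ W]$, the matrix $A=\hat Y-\nu^2I$ has the blocks
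$$A_{11}=\Sigma(I+\Theta)\Sigma,\qquad A_{21}=\tilde Q\Sigma,\qquad A_{22}=W^*KW,$$
where
$$\Theta=\Sigma^{-1}U^*E_LV+V^*E_L^*U\Sigma^{-1}+\Sigma^{-1}U^*KU\Sigma^{-1},\qquad\tilde Q=W^*(E_LV+KU\Sigma^{-1}).$$
Thus $\|\Theta\|\le3\rho$, $\|\tilde Q\|\le2\rho s$ and $\|A_{22}\|\le\rho s^2$.

We use a scaled form of the Riccati equation for invariant subspaces [15]. The range of $U+WQ\Sigma^{-1}$ is invariant under $A$ exactly when
$$Q=\tilde Q+A_{22}Q\Sigma^{-2}-Q\Theta-Q\tilde Q^*Q\Sigma^{-2}.$$
If $\|Q\|\le3\rho s$, the last three terms have total norm at most $(12\rho^2+18\rho^3)s\le15\rho^2s\le\rho s$. Brouwer's theorem therefore gives a solution with $\|Q\|\le3\rho s$ and $\|Q-\tilde Q\|\le15\rho^2s$.

The orthogonal complement of this invariant subspace consists of the vectors $x=Ww-U\Sigma^{-1}Q^*w$. They satisfy
$$x^*Ax\le\big(9\rho^2(1+3\rho)+12\rho^2+\rho\big)s^2\|w\|^2\le\tfrac15s^2\|x\|^2.$$
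On the other hand, $\lambda_S(A)\ge\lambda_S(A_{11})\ge\frac45s^2$. Hence the invariant subspace is the empirical signal space.

Let $T=\Sigma^{-1}U^*\Phi$. Then $\Phi=U\Sigma T$ and $TX_L=V^*$, and so
$$T^*T=X^{-1},\qquad VT=X_L^\dagger,\qquad U\Sigma^{-1}T=(\Phi^\dagger)^*X^{-1}.$$
With $Z=WQT$ we have $(U+WQ\Sigma^{-1})\Sigma T=\Phi+Z$ and $W\tilde QT=\tilde Z$. Since $\varepsilon s\|T\|=\sqrt M\delta$, this proves (4).

For (5) we may assume $v=P^\perp v$. The real part of $v^*E_LX_L^\dagger e_j$ has variance $\nu^2\|v\|^2(X^{-1})_{jj}/(2L)$. The vector $w=U\Sigma^{-1}Te_j$ has $\|w\|^2\le(X^{-1})_{jj}/s^2$. Independence of the snapshots and boundedness of fourth moments give $\mathbb E|v^*Kw|^2\lesssim_\tau\nu^4\|v\|^2\|w\|^2/L$. The triangle inequality in $L^2$ completes the proof. ∎

### B. Preparation and proof of Theorem IV.1

Here $d=1$. Let $e_-$ and $e_+$ be the first and last coordinate vectors of $\mathbb C^M$. The next lemma uses a construction of the type introduced by Halász for power sums.

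**Lemma VIII.1.** *Let $\mathcal U$ be the range of $\Phi$ or of $[\Phi\ \Psi_j]$. Let $n=S$ or $n=S+1$ accordingly, and suppose $n<M$. For an absolute constant $C$, the orthogonal projection onto $\mathcal U$ satisfies*
$$\|P_{\mathcal U}e_-\|^2=\|P_{\mathcal U}e_+\|^2\le1-e^{-Cn^2/M}.$$

*Proof.* Reversing and conjugating the entries of a vector preserves $\mathcal U$ and exchanges $e_\pm$. This gives the equality.

Let $J=\lfloor(M-1)/n\rfloor+1\ge\max(2,M/n)$, and let $\mathcal F(\omega)=\sin^2(\pi J\omega)/(J\sin\pi\omega)^2$. For $|\omega|\le1/2$ we have $1-\mathcal F\gtrsim\min(1,J^2\omega^2)$ and $0\le\mathcal F\le(2J\omega)^{-2}$. Hence $\int_{\mathbb T}\log(1-\mathcal F)\ge-C/J$.

Let $\mathcal T$ be the product of the $n$ functions $1-\mathcal F(\cdot-\omega_i)$, with $\omega_j$ repeated in the second case. It is a trigonometric polynomial of degree at most $M-1$ with values in $[0,1]$. By the Fejér–Riesz theorem, $\mathcal T(\omega)=|f(e^{-2\pi i\omega})|^2$ for a polynomial $f$ of degree at most $M-1$ with no zeros in the open unit disc. Therefore
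$$\log|f(0)|^2=\int_{\mathbb T}\log\mathcal T\ge-Cn^2/M.$$
Write $f(e^{-2\pi i\omega})=v^*\phi(\omega)$. Then $v\perp\mathcal U$, $\|v\|\le1$ and $v^*e_-=f(0)$. Thus $\|(I-P_{\mathcal U})e_-\|\ge|f(0)|$. ∎

We record three identities and bounds. First, if $\Phi_0+Z_0$ has rank $S$, then $\hat U_0^\dagger\hat U_1$ is similar to

$$D+F,\qquad F=(\Phi_0+Z_0)^\dagger(Z_1-Z_0D).\tag{11}$$

Sun's theorem [16] states that the eigenvalues of a normal $S\times S$ matrix $D$ and of any matrix $D+F$ can be matched so that $\sum_j|\hat z_j-z_j|^2\le S\|F\|_F^2$. Since $|\hat\omega_j-\omega_j|\le|\hat z_j-z_j|$, we get $\mathrm{md}^2\le S\|F\|_F^2$.

Second, let $\vartheta=\|Pe_\pm\|^2$. We have $\Phi_0^*\Phi_0=\Phi^*\Phi-\Phi^*e_+e_+^*\Phi$, so $\sigma_S(\Phi_0)\ge\sigma\sqrt{1-\vartheta}$. If $\Phi^*v=0$, then $\Phi_0^*v_0=-\Phi^*e_+e_+^*v$ and $\Phi_1^*v_1=-\Phi^*e_-e_-^*v$. The Sherman–Morrison formula and the relation $\Phi_0^\dagger=D\Phi_1^\dagger$ now give

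$$\Phi_0^\dagger v_0=-\frac{\Phi^\dagger e_+\,e_+^*v}{1-\vartheta},\qquad\Phi_0^\dagger v_1=-\frac{D\Phi^\dagger e_-\,e_-^*v}{1-\vartheta}.\tag{12}$$

Third, write $\|f\|$ for the Euclidean norm of the coefficients of a polynomial. If $f$ has degree less than $N$ in the variable $z$, then

$$\|(az+b)f\|\ge\max(|a|,|b|)\,\|f\|/N.\tag{13}$$

Indeed, if $|b|\ge|a|$, then $f$ is a truncation of $(az+b)f\cdot b^{-1}\sum_{i<N}(-az/b)^i$. The other case follows by reversing the coefficients.

*Proof of Theorem IV.1.* We may assume $\varepsilon\le1$, since $\mathrm{md}\le1$.

(a) By Lemma VIII.1, $\vartheta\lesssim S^2/M$ and $1-\vartheta\gtrsim1$. So $\sigma_S(\Phi_0)\gtrsim\sigma$. Suppose $\zeta\varepsilon\le c$ for a small absolute constant $c$. Then $\|Z\|\le\sigma_S(\Phi_0)/2$.

For matrices of full column rank, Wedin's inequality [15] reads $\|A^\dagger-A'^\dagger\|\le\sqrt2\|A^\dagger\|\|A'^\dagger\|\|A-A'\|$. Together with (4), it gives
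$$\|F-\tilde F\|\lesssim\zeta^2\varepsilon^2,\qquad\tilde F:=\Phi_0^\dagger(\tilde Z_1-\tilde Z_0D).$$
Hence $\mathrm{md}^2\lesssim S\|\tilde F\|_F^2+S^2\zeta^4\varepsilon^4$. This inequality holds trivially when $\zeta\varepsilon>c$.

Apply (12) to the columns of $\tilde Z$, and use $\|\Phi^\dagger e_\pm\|\le\sqrt\vartheta/\sigma$ and (5). We obtain
$$\mathbb E\|\tilde F\|_F^2\lesssim\frac{\vartheta}{\sigma^2}\,\mathbb E\big(\|e_-^*\tilde Z\|^2+\|e_+^*\tilde Z\|^2\big)\lesssim_\tau\frac{S^3\delta^2}{M\sigma^2}=\frac{S^3\varepsilon^2}{M^2}.$$
Since $\mathbb E\zeta^4\lesssim_\tau1$, part (a) follows.

(b) Row $j$ of $\Phi^\dagger$ lists the coefficients of the polynomial $f$ of least norm with $\deg f<M$, $f(z_j)=1$ and $f(z_i)=0$ for $i\neq j$. Row $j$ of $\Phi_0^\dagger$ solves the same problem with degree less than $M-1$.

If $\deg f=M-1\ge S$, then $f$ has a linear factor in addition to $\prod_{i\ne j}(z-z_i)$. Normalize it as $az+b$ with $az_j+b=1$, so that $\max(|a|,|b|)\ge1/2$. The quotient $f/(az+b)$ takes the same values as $f$ at all the $z_i$, and by (13) its norm is at most $2M\|f\|$. Thus
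$$\|\Phi_0^\dagger\|\le2M\|\Phi^\dagger\|_F\le2M\sqrt S/\sigma.$$
If $M\sqrt S\zeta\varepsilon\le1/15$, then (4) and (11) give $\mathrm{md}\le S\|F\|\lesssim S^{3/2}M\zeta\varepsilon$. Otherwise this bound on $\mathrm{md}$ is trivial. Square it, take expectations and use $M\le S^2$. ∎

### C. Proof of Theorem IV.3

Put $\eta=\zeta\varrho$ and $\mathcal E=\{\eta\le c_0\}$, where $c_0\le1/15$ is small in terms of $\kappa$ and $d$. Theorem III.1 gives the probability bound. We work on $\mathcal E$.

*Localization.* Let $\boldsymbol g=\boldsymbol h-Z\boldsymbol a/\sqrt M$. Then $P\boldsymbol g=0$ and $\phi=(\Phi+Z)\boldsymbol a+\sqrt M\boldsymbol g$, so $\hat{\mathcal R}=\|\hat P^\perp\boldsymbol g\|$. Since $\Phi^*Z=0$, we have $\sigma_S(\Phi+Z)\ge\sigma$. Hence every $v$ with $Pv=0$ satisfies
$$\|\hat Pv\|\le\|(\Phi+Z)^*v\|/\sigma\le3\zeta\varepsilon\|v\|.$$
In particular, $\|\boldsymbol g\|/2\le\hat{\mathcal R}\le\|\boldsymbol g\|$.

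The set $\mathcal S=\{\hat{\mathcal R}\le3\zeta\delta\}$ therefore contains $\Omega$, and on $\mathcal S$ we have $\mathcal R\le6\zeta\delta(1+\|\boldsymbol a\|)$. By (iii), $\mathcal S\subset\bigcup_j\chi_j(B)$. By (i) and (ii), $\chi_j(y)\in\mathcal S$ implies $|y|\le y_0:=12\kappa\zeta\delta/\gamma$. We choose $c_0$ so that $2y_0<1$.

*Uniqueness.* Fix $j$. Let $f=\hat P^\perp\boldsymbol g\circ\chi_j$ and $J=\nabla(\boldsymbol h\circ\chi_j)(0)$. By (i) and (ii), $\gamma|x|\le\|Jx\|\le\kappa\gamma|x|$ for $x\in\mathbb R^d$. Recall that $\boldsymbol h(\omega_j)=0$ and $\boldsymbol a(\omega_j)=e_j$. For $|y|\le2y_0$, Taylor's theorem, (4) and the bound on $\hat P$ give
$$\|f\|\lesssim\zeta\delta,\qquad\|\nabla f-J\|\lesssim\eta\gamma,\qquad\|\nabla^2f\|\lesssim\gamma,$$
$$f(y)=Jy-\tilde Ze_j/\sqrt M+O(\eta\zeta\delta).$$

The Hessian of $\|f\|^2/2$ on this ball is thus at least $(1-C\eta)\gamma^2I$, which is positive definite. Its unique minimizer $\hat y$ satisfies $\|f(\hat y)\|\le\|f(0)\|$. So $\chi_j(\hat y)\in\mathcal S$, and $|\hat y|\le y_0$. Hence $\hat\omega_j=\chi_j(\hat y)$ is a local minimizer of $\hat{\mathcal R}$, and by strict convexity it is the only one in $\mathcal S\cap\chi_j(B)$. There are therefore exactly $S$ local minimizers with value at most $3\zeta\delta$, and MUSIC returns them.

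*Error.* Insert the expansions into the equation $\operatorname{Re}(\nabla f(\hat y)^*f(\hat y))=0$. This yields
$$\hat y=(\operatorname{Re}J^*J)^{-1}\operatorname{Re}(J^*\tilde Ze_j)/\sqrt M+O(\eta\zeta\delta/\gamma).$$
Let $A=\nabla\chi_j(0)$. Then $J=P^\perp\Psi_jA/\sqrt M$, so $\|A\|\le\kappa\gamma/\mu_j$. By (i), after lifting $\chi_j$ to $\mathbb R^d$, we have $\hat\omega_j-\omega_j=A\hat y+O(\|A\||\hat y|^2)$. Therefore
$$\hat\omega_j-\omega_j=H_j^{-1}\operatorname{Re}(\Psi_j^*\tilde Ze_j)+O(\zeta^2\varrho\delta/\mu_j).$$

Coordinate $i$ of the main term is $\operatorname{Re}(v^*\tilde Ze_j)$ with $v=P^\perp\Psi_jH_j^{-1}e_i$, and $\|v\|^2=(H_j^{-1})_{ii}$. Squaring (5), summing over $i$ and using $\mathbb E\zeta^4\lesssim_\tau1$ proves the first inequality in (7). The second follows from $\operatorname{tr}H_j^{-1}\le d/(M\mu_j^2)$. ∎

### D. Proof of Lemma V.2

If $q<d$, then by (G2) the common zero set of $I_m$ is a manifold of dimension $d-q\ge1$ near each point of $\Lambda$. So it contains ghosts.

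Each rank condition in (G1) and (G2) fails on an algebraic set of configurations, so it suffices to satisfy each one once. Point evaluations span the dual of $\mathcal P_t$. Any independent family of functionals can therefore be extended by point evaluations to an independent family of any size up to $\dim\mathcal P_t$. This gives (G1). For (G2) at a point $v$, start from the value and $\min(q,d)$ first partial derivatives at $v$, and add $\lambda-1$ evaluations.

Let $q\ge d$. Consider the vector bundle of pairs $(\Lambda,f)$, where $\Lambda$ is an ordered shape satisfying (G1) and (G2), and $f\in I_m^d$. Its dimension is $d\lambda+dq=\dim\mathcal P_m^d$. By (G2), almost every $f$ in each fiber has an invertible Jacobian at all points of $\Lambda$. At such pairs, the implicit function theorem shows that $(\Lambda,f)\mapsto f$ is a local diffeomorphism into $\mathcal P_m^d$. So null sets pull back to null sets.

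By the theorems of Bertini and Bézout, almost every $f\in\mathcal P_m^d$ has exactly $m^d$ distinct complex zeros and none at infinity. By Fubini's theorem, $I_m^d$ contains such an $f$ for almost every $\Lambda$. This proves (G3). If $q=d$, the components of $f$ form a basis of $I_m$, which gives the count of zeros. Non-real zeros occur in conjugate pairs, so an odd count forces a ghost.

For $q>d$ we use the generalized trisecant lemma [18, Proposition 2.6]. It states that if an irreducible complex projective variety lies in no hyperplane and has codimension at least $\lambda$, then the span of $\lambda$ general points of the variety meets it only in those points. The degree-$m$ Veronese embedding of $\mathbb P^d$ has codimension $\lambda+q-1-d\ge\lambda$. A ghost would be a further point of this variety in the span of $\Lambda$. Finally, a nonempty Zariski open set of complex configurations contains almost every real configuration. ∎

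### E. Preparation and proof of Theorem V.4

Put $w_{r,n}=\partial^n\phi(\theta_r)/(n!\,N^{|n|}\sqrt M)$, so that $\|w_{r,n}\|\le(2\pi)^{|n|}/n!$. Call a bounded family of vectors *uniformly independent* if the least eigenvalue of its Gram matrix is $\gtrsim1$.

**Lemma VIII.2.** *Fix $R$, $t$ and $\beta>0$. For all sufficiently large $N$ and all centers with mutual distances at least $\beta/N$, the family $\{w_{r,n}:r\le R,\ |n|\le t\}$ is uniformly independent. The constants depend only on $R,t,\beta,d$.*

*Proof.* Otherwise there is a sequence of such configurations with $N\to\infty$ along which the least eigenvalue tends to zero. Pass to a subsequence on which each $N(\theta_r-\theta_{r'})$, taken with the shortest representative, converges or tends to infinity. Group together the centers for which it converges.

Up to a fixed factor, a Gram entry equals $M^{-1}\sum_\xi(\xi/N)^{n+n'}e^{2\pi i\xi\cdot(\theta_r-\theta_{r'})}$. Between different groups it tends to zero, by summation by parts. Within a group it is a Riemann sum. The block of a group thus converges to the Gram matrix in $L^2([0,1]^d)$ of nonzero multiples of the functions $x^ne^{-2\pi ix\cdot u_r}$, with distinct $u_r$. These functions are linearly independent. So the limit matrix is positive definite, a contradiction. ∎

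*Proof of Theorem V.4.*

*Step 1: polynomials.* Fix a clump $r$. By (G1), there is a set $\mathcal B$ of multi-indices of degree at most $m_r$, containing all those of smaller degree, whose monomials interpolate uniquely on $\Lambda_r$. Let $\ell_v$, $v\in\Lambda_r$, be the corresponding Lagrange polynomials. They sum to one. Define
$$g_n(u)=u^n-\sum_{v\in\Lambda_r}v^n\ell_v(u)=u^n-\sum_{b\in\mathcal B}c_{nb}u^b,\qquad|c_{nb}|\le C^{|n|+1}.$$
Then $g_n=0$ for $n\in\mathcal B$. For $t\ge m_r$, the remaining $g_n$ with $|n|\le t$ form a basis of $I_t$.

Write $\langle u\rangle=1+|u|$ and $G_i=\sum_{|n|=m_r+i}|g_n|$ for $i=0,1$. We claim that

$$G_0+G_1\gtrsim\operatorname{dist}(u,\Lambda_r)\langle u\rangle^{m_r},\qquad|g_n(u)|\le C^{|n|+1}\operatorname{dist}(u,\Lambda_r)\langle u\rangle^{|n|-1}.\tag{14}$$

For bounded $u$, the first inequality holds because $(u_i-v_i)\ell_v\in I_{m_r+1}$ and $\max_v|\ell_v(u)|\ge1/|\Lambda_r|$. For large $u$ it follows from the leading terms of $G_1$. The second inequality follows from the mean value theorem. The polynomials $(u_i-v_i)\ell_v$ also show that the gradients of $I_{m_r+1}$ span $\mathbb R^d$ at each $v\in\Lambda_r$.

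*Step 2: a stable basis.* Write $\omega=\theta_r+\alpha u/N$. Taylor's formula reads $\phi(\omega)/\sqrt M=\sum_n\alpha^{|n|}u^nw_{r,n}$. Hence

$$\phi(\omega)=\sum_{v\in\Lambda_r}\ell_v(u)\,\phi(\theta_r+\alpha v/N)+\sqrt M\,\boldsymbol r(u),\qquad\boldsymbol r(u):=\sum_n\alpha^{|n|}g_n(u)w_{r,n}.\tag{15}$$

It follows that $\boldsymbol h=P^\perp\boldsymbol r$ and $\boldsymbol a=\boldsymbol\ell+\sqrt M\Phi^\dagger\boldsymbol r$, where $\boldsymbol\ell=(\ell_v)_v$ is extended by zero to the other clumps.

For $v\in\Lambda_r$, the same Taylor formula gives
$$\frac{\phi(\theta_r+\alpha v/N)}{\sqrt M}=\sum_{b\in\mathcal B}\alpha^{|b|}v^b\,\tilde w_{r,b},\qquad\tilde w_{r,b}:=w_{r,b}+\sum_{n\notin\mathcal B}c_{nb}\,\alpha^{|n|-|b|}w_{r,n}.$$
All the exponents $|n|-|b|$ are nonnegative.

Consider, over all clumps, the vectors $\tilde w_{r,b}$ together with the $w_{r,n}$ for which $n\notin\mathcal B$ and $|n|\le m_r+1$. Up to an error $O(\alpha)$, this family arises from $\{w_{r,n}:|n|\le m_r+1\}$ by a fixed unitriangular transformation. By Lemma VIII.2 it is uniformly independent.

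The matrices $(v^b)$ are fixed and invertible. So the $\tilde w_{r,b}$ span the signal space, and $\sigma\asymp\sqrt M\alpha^m$. Moreover, the vectors $P^\perp w_{r,n}$ with $n\notin\mathcal B$ and $|n|\le m_r+1$ are uniformly independent.

*Step 3: size of $\mathcal R$ near a clump.* Let $\alpha\le\beta_0$ and $\alpha|u|\le\beta_0$, where $\beta_0$ is a small constant. By (14), the terms of $\boldsymbol r$ with $|n|\ge m_r+2$ have total norm $O(\beta_0\alpha^{m_r+1}(G_0+G_1))$. For $\beta_0$ small enough, Step 2 therefore gives

$$\mathcal R\asymp\|\boldsymbol r\|\asymp\alpha^{m_r}G_0+\alpha^{m_r+1}G_1,\qquad\|\boldsymbol a-\boldsymbol\ell\|\lesssim\alpha^{-m}\mathcal R.\tag{16}$$

*Step 4: slopes and charts.* Let $\omega_j$ correspond to $v\in\Lambda_r$. By (G2) and Step 1, we can choose $\Pi=(g_{n_1},\dots,g_{n_d})$ such that:

- $\nabla\Pi(v)$ is invertible;
- $|n_1|\le\dots\le|n_d|=k_r$;
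- every nonzero $g_n$ with $|n|<k_r$ is a component of $\Pi$.

Fix small disjoint neighborhoods $O_v$ of the points $v$ on which these maps are diffeomorphisms. By (16), on $O_v$ we have
$$\mathcal R\asymp\sum_{i=1}^d\alpha^{|n_i|}|g_{n_i}(u)|.$$
Here the upper bound holds because every other nonzero $g_n$ in (16) has $|n|\ge k_r$ and is $O(|\Pi(u)|)$. The smallest slope of the right side at $v$ has order $\alpha^{k_r}$. Since $u=N(\omega-\theta_r)/\alpha$, we get $\mu_j\asymp N\alpha^{k_r-1}$.

Recall that $p\ge k_r$ and $p\ge m$. For a small constant $c_1$, define coordinates $y$ on $O_v$ by
$$g_{n_i}(u)=c_1\alpha^{p-|n_i|}y_i\qquad(1\le i\le d),$$
and set $\chi_j(y)=\theta_r+\alpha u(y)/N$ for $y\in B$. Then $\mathcal R\gtrsim\alpha^p|y|$ throughout $O_v$. This gives (ii) with $\gamma=c\alpha^p$.

To check (i), note that $\|u(\cdot)-v\|_{C^2(B)}\lesssim\alpha^{p-k_r}$. Hence $\|g_n\circ u\|_{C^2}\le C^{|n|+1}\alpha^{p-k_r}$, and the terms of $\boldsymbol r$ with $|n|\ge k_r$ have total $C^2$ norm $O(\alpha^p)$. Each nonzero term with $|n|<k_r$ equals $c_1\alpha^py_iw_{r,n_i}$ for some $i$. Thus
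$$\|\boldsymbol h\circ\chi_j\|_{C^2}\lesssim\alpha^p,\qquad\|\boldsymbol a\circ\chi_j\|_{C^2}\lesssim1+\alpha^{p-m}\lesssim1.$$
Also $\|\nabla u(0)\|\asymp\alpha^{p-k_r}$, which gives the last part of (i).

*Step 5: condition (iii).* Consider first a point in the region of Step 3 that lies outside the chart images. We claim that $\mathcal R\gtrsim\alpha^p\langle u\rangle^{m_r}$ there.

- Inside some $O_v$, this holds because $|y|>1$.
- Outside all the $O_v$, (14) and (16) give $\mathcal R\gtrsim\alpha^{m_r+1}\langle u\rangle^{m_r}$. This suffices if $\Lambda_r$ has a ghost.
- If $\Lambda_r$ has no ghost, then it has $q\ge d$. By (G3) and compactness, $G_0\gtrsim\langle u\rangle^{m_r}$ outside the $O_v$. So $\mathcal R\gtrsim\alpha^{m_r}\langle u\rangle^{m_r}$.

The claim and (16) yield $1+\|\boldsymbol a\|\lesssim\langle u\rangle^{m_r}+\alpha^{-m}\mathcal R\lesssim\alpha^{-p}\mathcal R$.

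Every remaining point $\omega$ is at distance at least $\beta_0/N$ from all the centers. Apply Lemma VIII.2 with $\omega$ as an additional center and with separation $\min(\beta,\beta_0)$. After adjusting $N_0$ and $\alpha_0$, the argument of Step 2 shows that $\phi(\omega)/\sqrt M$ and the $\tilde w_{r,b}$ are uniformly independent. So $\mathcal R(\omega)\gtrsim1$, while $\|\boldsymbol a(\omega)\|\le\sqrt M/\sigma\lesssim\alpha^{-p}$. This proves (iii) with $\gamma=c\alpha^p$. ∎

### F. Proof of Theorem VI.1

Let $\omega\notin\Omega$, and suppose that the $j$-th entry $a_j$ of $\boldsymbol a(\omega)$ is nonzero. Let $\Omega'$ be $\Omega$ with $\omega_j$ replaced by $\omega$. Let $T$ be the identity matrix with its $j$-th column replaced by $\boldsymbol a(\omega)$. The sensing matrix of $\Omega'$ is then $\Phi T+\sqrt M\boldsymbol h(\omega)e_j^*$.

Give $\Omega'$ the amplitudes $T^{-1}\boldsymbol x_t$. The Kullback–Leibler divergence between the two laws of the data is
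$$\frac{LMX_{jj}\mathcal R(\omega)^2}{\nu^2|a_j|^2}\le\frac{M\mathcal R(\omega)^2}{\delta_*^2|a_j|^2}.$$
Suppose this is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Since $\mathrm{md}(\Omega,\Omega')\ge\operatorname{dist}(\omega,\Omega)$, Le Cam's two-point argument applies. On one of the two instances, any estimator errs by at least $\operatorname{dist}(\omega,\Omega)/2$ with probability at least $1/4$.

In both choices of $\omega$ below, $T$ and $T^{-1}$ are bounded, and the second instance is a neighbor.

(a) Take a source $\omega_j$ in a clump with $k_r=k$. In the notation of Step 4, let $u=\Pi^{-1}(te_d)$ with
$$t=c\min\{1,\ \delta_*/(\sqrt M\alpha^k)\}.$$
By Step 4 and (16), $\mathcal R(\omega)\lesssim\alpha^kt$ and $\boldsymbol a(\omega)=e_j+O(t)$. For small $c$ the divergence is at most $1/2$. Finally, $\operatorname{dist}(\omega,\Omega)\asymp\alpha t/N$.

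(b) If $p=k$, the claim follows from (a). Otherwise $p=m+1$, and some clump with $m_r=m$ has a ghost $u$. There $G_0(u)=0$, so (16) gives $\mathcal R(\omega)\lesssim\alpha^p$ and $\boldsymbol a(\omega)=\boldsymbol\ell(u)+O(\alpha)$. Since $\sum_v\ell_v(u)=1$, some source $\omega_j$ of this clump has $|a_j|\gtrsim1$. The divergence is $O(M\alpha^{2p}/\delta_*^2)$, which is at most $1/2$ by hypothesis. Finally, $\operatorname{dist}(\omega,\Omega)\asymp\alpha/N$. ∎

### G. Proof of Theorem VI.2

Define $w_j\in\mathbb C^M$ by $w_j^*v=e_j^*\Phi_0^\dagger(v_1-z_jv_0)$. Then $w_j^*\phi(\omega)=(z-z_j)f_j(\omega)$, where $z=e^{-2\pi i\,\omega\cdot e_1}$ and $f_j$ is the polynomial whose coefficients form row $j$ of $\Phi_0^\dagger$. This polynomial equals one at $\omega_j$ and zero at the other sources. In particular, $Pw_j=0$.

Let $\nu\to0$ with $E_L/\nu$ fixed. By (3) and (4), $Z=P^\perp E_LX_L^\dagger+O(\nu^2)$. The eigenvalues of $D$ are simple, so (11) gives $\hat z_j=z_j+w_j^*E_LX_L^\dagger e_j+O(\nu^2)$. By Fatou's lemma,

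$$\liminf_{\nu\to0}\frac{L}{\nu^2}\,\mathbb E\operatorname{dist}(\omega_j,\hat\Omega)^2\ge\frac{(X^{-1})_{jj}\|w_j\|^2}{8\pi^2}.\tag{17}$$

(a) By (17), the limit in question is at least $\|w_j\|^2H_j/(4\pi^2)$. Differentiating $w_j^*\phi$ at $\omega_j$ gives $|w_j^*P^\perp\Psi_j|=2\pi$. So the limit is at least one, by the Cauchy–Schwarz inequality. We may therefore assume $M\ge C_0S^2$ with $C_0$ large, and then $\vartheta\le1/4$.

By (12), $w_j=P^\perp b$ for some $b\in\operatorname{span}(e_-,e_+)$. Hence $\|w_j\|^2\ge(1-2\vartheta)\|b\|^2\ge\|b\|^2/2$. The vector $P^\perp\Psi_j$ lies in the range of $[\Phi\ \Psi_j]$ and has squared norm $H_j$. By Lemma VIII.1, its first and last entries have squared modulus $O(S^2H_j/M)$. Thus
$$4\pi^2=|b^*P^\perp\Psi_j|^2\lesssim\|w_j\|^2H_j\,S^2/M,$$
which proves (a).

(b) By (13), applied in the first variable,
$$\sum_j\|w_j\|^2\ge\|\Phi_0^\dagger\|_F^2/N^2\ge1/(N\sigma)^2.$$
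Combine this with (17), the bound $(X^{-1})_{jj}\ge1/\|X\|$, and $\sigma\lesssim\sqrt M\alpha^m$.

(c) Take $\Omega=\{0,1/(2M)\}$, $L=2$, $\nu=M^{-3/4}$ and $X^{-1}=\begin{pmatrix}2&1\\1&2\end{pmatrix}$. As $M\to\infty$,
$$\frac{\Phi^*\Phi}{M}\to\Gamma=\begin{pmatrix}1&-2i/\pi\\2i/\pi&1\end{pmatrix}.$$
So $\varepsilon\asymp\nu$ and $\varepsilon/M=o(\varepsilon^2)$.

We have $\|K\|=O_P(M\nu^2)$ and $\|PE_L\|=O_P(\nu)$. By (3) and (4), $Z=E_LX_L^\dagger+O_P(\nu)$ in operator norm. Since $\Phi^*Z=0$, the products $\Phi_0^*Z_0$ and $\Phi_0^*Z_1$ involve only the extreme rows of $Z$. They are therefore $O_P(\nu)=o_P(M\nu^2)$. The law of large numbers gives
$$Z_0^*Z_0=\frac{M\nu^2}{L}\big(X^{-1}+o_P(1)\big),\qquad Z_0^*Z_1=o_P(M\nu^2).$$

Since $D\to I$, (11) becomes $F=-(\nu^2/L)(\Gamma^{-1}X^{-1}+o_P(1))$. The gap $|z_1-z_2|\asymp1/M$ is much larger than $\nu^2$, so $\hat z_1=1+F_{11}+o_P(\nu^2)$. The number
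$$(\Gamma^{-1}X^{-1})_{11}=\frac{2+2i/\pi}{1-4/\pi^2}$$
is not real. Hence $\mathrm{md}(\hat\Omega,\Omega)\gtrsim\nu^2\asymp\varepsilon^2$ with probability tending to one. ∎
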